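\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Barrier Solutions of SEP in Every Phase Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
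Beiglb\"ock, Cox and Huesmann derived barrier solutions of the Skorokhod embedding problem (SEP) from optimality, and Huesmann and Stebegg described the known solutions of martingale optimal transport (MOT) in the same way. Each phase space $(A,B)$ then needs a cost functional of its own. We prove that no cost is needed. For Brownian motion $B$ in any dimension and \emph{every} continuous adapted process $A$ there is a barrier solution in the phase space $(A,B)$, under a condition on the marginals which is also necessary. The process $A$ need not be monotone, Markovian or a semimartingale. If $A$ produces no ties and the marginals are mutually singular, the solution is unique and is a non-randomized hitting time. The construction treats an embedding as a stable matching between paths and points, and it also applies to non-Markovian processes on the line. It yields a martingale coupling for every continuous function $a(x,y)$. For non-degenerate $a$, these couplings are the optimizers of a cost function only when they are the left or the right curtain couplings.
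\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a Brownian motion in $\R^d$ with initial law $\mu$ and let $\nu$ be a second probability. The Skorokhod embedding problem (SEP) asks for a stopping time $\tau$, as small as possible, with $B_\tau\sim\nu$. Many of its best known solutions have the form
\begin{equation}\label{eq:hit}
\tau=\inf\{t>0: A_t\ge\psi(B_t)\},
\end{equation}
that is, they are hitting times of a barrier in a phase space $(A,B)$. One takes $A_t=t$ for the Root embedding, $A_t=-t$ for the Rost embedding, the running maximum for the Az\'ema--Yor embedding and plus or minus the local time at zero for the Vallois embeddings.

Beiglb\"ock, Cox and Huesmann \cite{BCH} explained this pattern by optimization: for a suitable cost, their monotonicity principle forces the optimizer to have a barrier. Huesmann and Stebegg \cite{HS} showed that the known solutions of the martingale optimal transport problem (MOT) have barriers in terms of $B_t-B_0$. They also asked which further solutions can be obtained by transforming these, and found that very few transformations preserve monotonicity. This leaves the question of which phase spaces carry a barrier solution at all. We show that every continuous $A$ gives one, including those which the monotonicity principle does not reach.

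We call any continuous adapted real process $A$ a \emph{priority}. A finite, possibly randomized, stopping time $\tau$ is an \emph{$A$-barrier time} if there is a Borel function $\psi:\R^d\to[-\infty,\infty]$ such that almost surely
\begin{equation}\label{eq:barrier}
A_t\le\psi(B_t)\ \text{ for all }t<\tau,\qquad A_\tau\ge\psi(B_\tau).
\end{equation}
This is the stability condition of Gale and Shapley \cite{GS}. The points of $\R^d$ are colleges with capacities $\nu$. A path applies to the points in the order in which it visits them, its score at time $t$ is $A_t$, and $\psi(y)$ is the score required at $y$.

We write $\mu\prec\nu$ if some embedding of $\nu$ spends finite expected time in each compact set. A \emph{solution} of SEP is such an embedding whose expected occupation measure is the least possible. For marginals in convex order on the line this is the usual condition of uniform integrability, and for $d\ge3$ every embedding is a solution (see Section \ref{sec:prel}).

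\begin{theorem}\label{thm:exist}
Let $d\ge1$ and $\mu\prec\nu$. For every priority $A$ there is a solution of SEP which is an $A$-barrier time.
\end{theorem}

The marginals may have atoms, overlap or charge polar sets. The assumption $\mu\prec\nu$ is necessary already for $A_t=t$ (Remark \ref{rem:sharp}).

If $A$ is constant, every finite stopping time satisfies \eqref{eq:barrier}, so uniqueness requires that $A$ distinguishes between paths. We say that $A$ has \emph{no ties} if for each Borel function $\psi$ the times
\[
\tau_\cl=\inf\{t>0:A_t\ge\psi(B_t)\},\qquad \tau_\op=\inf\{t>0:A_t>\psi(B_t)\}
\]
agree almost surely. Let $(\G_t)$ denote the underlying filtration.

\begin{theorem}\label{thm:unique}
Let $\mu\prec\nu$ and let $A$ have no ties. Then every $A$-barrier solution $\tau$ is given by \eqref{eq:hit} on $\{\tau>0\}$. Moreover:
\begin{enumerate}[(1)]
\item If $\mu\perp\nu$, there is exactly one $A$-barrier solution, and it is the non-randomized hitting time \eqref{eq:hit}.
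\item For general marginals the law of $(A,B,\tau)$ is unique, provided $(A,B)$ is conditionally independent of $\G_0$ given $(A_0,B_0)$. This holds whenever $A$ is a function of the path of $B$.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:ties} gives criteria for the absence of ties. They cover, for instance, $\int_0^t\sin(B^1_s)\,ds$, $\int_0^t|B_t-B_s|^2ds$, the delayed position $B^1_{t/2}$ and an independent Brownian motion. They also cover \emph{any} priority to which an arbitrarily small independent atomless random constant has been added.

For MOT the relevant priorities are $A_t=a(B_0,B_t)$ with $a:\R^2\to\R$ continuous. Call $\Xi\subseteq\R^2$ \emph{$a$-stable} if
\[
(x,y^-),(x,y^+),(x',y)\in\Xi\ \text{ and }\ y^-<y<y^+\quad\text{imply}\quad a(x,y)\le a(x',y).
\]
A martingale coupling is $a$-stable if it is concentrated on an $a$-stable Borel set. For $a(x,y)=y-x$ this is left monotonicity in the sense of \cite{BJ}. In general, each level $y$ ranks the starting points in its own way.

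\begin{theorem}\label{thm:mot}
Let $\mu,\nu$ be probabilities on $\R$ with finite first moments, increasing in convex order, and let $a$ be continuous.
\begin{enumerate}[(1)]
\item There is an $a$-stable martingale coupling of $\mu$ and $\nu$.
\item Suppose that $\mu$ has no atoms and that every point off the diagonal has a neighbourhood on which $a$ is strictly increasing in $x$ or strictly decreasing in $x$. Then this coupling is unique, and it is concentrated on the diagonal and the graphs of two functions.
\end{enumerate}
\end{theorem}

The choices $a=\pm|x-y|$ give symmetric barriers of the two shapes which \cite{HS} found for the Hobson--Neuberger and Hobson--Klimmek couplings. No dispersion assumption is needed. We do not claim that these couplings optimize $\mp|x-y|$. In fact, only two of the stability conditions come from a cost.

\begin{theorem}\label{thm:rigid}
Let $a$ be continuous, and suppose that for $x\ne x'$ the functions $a(x,\cdot)$ and $a(x',\cdot)$ do not agree on a half-line. The following are equivalent.
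\begin{enumerate}[(1)]
\item There is a function $c:\R^2\to\R$ such that a finitely supported martingale coupling is $a$-stable exactly when it minimizes $\int c\,d\pi$ among the martingale couplings $\pi$ with the same marginals.
\item The function $a$ is strictly decreasing in $x$ for all $y$, or strictly increasing in $x$ for all $y$. Thus $a$-stable means left monotone, respectively right monotone.
\end{enumerate}
\end{theorem}

The two cases in (2) are exchanged by the transformation $(x,y)\mapsto(-x,y)$ of \cite{HS}. Remark \ref{rem:sg} gives a corresponding obstruction for path-dependent costs.

\subsection{Related literature}
The classical barrier solutions go back to \cite{Root,Rost,AY,Val}; see also \cite{CH,CP} and the survey \cite{Ob}. The optimization approach is developed in \cite{BCH,BHT,HS,BNS}, and for costs with a twist condition in higher dimension in \cite{GKP}. The couplings for $\mp|x-y|$ are due to \cite{HN,HK}.

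The results closest to Theorem \ref{thm:exist} concern particular classes of priorities. Gassiat, Oberhauser and Zou \cite{GOZ} treat time and increasing additive functionals of Markov processes. The shadow couplings of Beiglb\"ock and Juillet \cite{BJ2} correspond to priorities which are constant in time. Br\"uckerhoff and Huesmann \cite{BH} characterize, for increasing $A$ on the line, those embeddings which are barrier hitting times, and they interpolate between known ones. Following Gross \cite{Gr}, Boudabra and Markowsky \cite{BM} treat an independent Brownian motion for $d=1$ by conformal mapping. We do not know of an earlier existence theorem for general $A$.

The description of stable matchings by cutoffs is taken from \cite{AL}. Markets with a continuum on both sides are studied in \cite{GK} for continuous preferences, whereas the time at which a path reaches a point is discontinuous and, for $d\ge2$, usually infinite. Stable allocations appear in probability in \cite{HHP}, and in \cite{LMT} they balance two local times along one Brownian path in order to embed a law. Additive functionals associated with the target were used in \cite{BL}. Our exponential regularization resembles the logit matching model \cite{CS}. The uniqueness proofs adapt the argument of Loynes \cite{Lo}, and the countability arguments for ties are modelled on \cite[Lemma 3.2]{HS} and on \cite{BJ}.

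\subsection{Outline}
Section \ref{sec:prel} fixes the setting. Section \ref{sec:stable} contains the main construction, which does not use the Markov property. Theorems \ref{thm:exist} and \ref{thm:unique} are proved in Section \ref{sec:sep}, and Theorems \ref{thm:mot} and \ref{thm:rigid} in Section \ref{sec:mot}. Section \ref{sec:open} states a remaining question.

\section{Preliminaries}\label{sec:prel}

\subsection{Randomized Stopping Times}
Let $(\Omega,\G,(\G_t)_{t\ge0},\P)$ satisfy the usual conditions. All given processes live on this base. We adjoin at time zero a uniform random variable $U$ which is independent of $\G$. A \emph{stopping time} takes values in $[0,\infty]$ and may depend on $U$. A \emph{horizon} is a stopping time which does not depend on $U$.

We write $\tau_n\to\tau$ if $\E Y_{\tau_n}\to\E Y_\tau$ for every bounded measurable process $Y$ on $\Omega$ whose paths are continuous on $[0,\infty]$. By the theorem of Baxter and Chacon \cite{BC}, see also \cite{Me}, every sequence of stopping times has a subsequence converging to a stopping time. Approximation from below gives
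\begin{equation}\label{eq:port}
\E Y_\tau\le\liminf_n\E Y_{\tau_n}
\end{equation}
if $Y$ is measurable, bounded below and has lower semicontinuous paths on $[0,\infty]$.

\subsection{The Skorokhod Embedding Problem}
Let $B$ be a $(\G_t)$-Brownian motion with $B_0\sim\mu$. For a stopping time $\sigma$ put
\[
O_\sigma(f)=\E\int_0^\sigma f(B_t)\,dt .
\]
An \emph{embedding} is a finite stopping time $\sigma$ with $B_\sigma\sim\nu$. Thus $\mu\prec\nu$ means that $O_\sigma$ is locally finite for some embedding. A \emph{solution} is an embedding $\tau$ such that $O_\tau$ is locally finite and $O_\tau\le O_\sigma$ for every embedding $\sigma$ on any base. In particular it minimizes $\E\tau$.

For $d\ge3$ the measure $O_\sigma$ of an embedding is the difference of the Newtonian potentials of $\mu$ and $\nu$, so every embedding is a solution. For $d=1$ and $\mu,\nu$ integrable and in convex order, Tanaka's formula and Fatou's lemma show that $O_\sigma$ has the density
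\[
\lim_{t\to\infty}\E|B_{\sigma\wedge t}-y|-\int|x-y|\,\mu(dx)\ \ge\ \int|x-y|\,(\nu-\mu)(dx).
\]
By Scheff\'e's lemma equality holds iff $(B_{\sigma\wedge t})_t$ is uniformly integrable. Such embeddings exist, so they are precisely the solutions.

The following is the form in which we use Loynes' argument.

\begin{lemma}\label{lem:loynes}
Let $\tau,\tau'$ be solutions and $K$ a Borel set. Suppose that almost surely $B_\tau\in K$ on $\{\tau<\tau'\}$ and $B_{\tau'}\notin K$ on $\{\tau'<\tau\}$. Then $\tau=\tau'$ a.s.
\end{lemma}

\begin{proof}
Put $\rho=\tau\wedge\tau'$. If $B_\rho\in K$ then $\rho=\tau$, and otherwise $\rho=\tau'$. The law of $B_\rho$ is therefore at most $\nu$ both on $K$ and on its complement, so $\rho$ is an embedding. Hence $O_\rho=O_\tau=O_{\tau'}$. These measures are locally finite, which forces $\rho=\tau=\tau'$.
\end{proof}

\section{Stable Stopping Times}\label{sec:stable}

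In this section $X$ is any continuous adapted process in $\R^d$ and $\nu$ is a probability on $\R^d$. Composing with an increasing homeomorphism, we assume that the priority $A$ takes values in $(0,1)$. Thresholds then take values in $[0,1]$, and $\psi(y)=0$ means that $y$ accepts every path.

For a stopping time $\tau$ put $\nu_\tau=\P(X_\tau\in\cdot\,,\tau<\infty)$. We call $\tau$ \emph{feasible} if $\nu_\tau\le\nu$.

\begin{definition}
Let $\zeta\le\infty$ be a horizon. A feasible stopping time $\tau$ is \emph{stable up to $\zeta$} if there is a Borel function $\psi:\R^d\to[0,1]$ such that
\begin{enumerate}
\item[(S1)] almost surely $A_t\le\psi(X_t)$ for all $t<\tau\wedge\zeta$;
\item[(S2)] almost surely $A_\tau\ge\psi(X_\tau)$ on $\{\tau<\infty\}$;
\item[(S3)] the unused capacity $\nu-\nu_\tau$ is carried by $\{\psi=0\}$.
\end{enumerate}
\end{definition}

Since $\nu$ may be singular, Lebesgue measure on the time axis does not record the visits which matter. We replace it as follows.

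\begin{definition}
A \emph{$\nu$-clock} for $X$ is a random measure $\Lambda$ on $[0,\infty)$ such that $\Lambda([0,t])$ is adapted, $\E\Lambda([0,\infty))<\infty$, and the following hold.
\begin{enumerate}
\item[(C1)] If $f_n$ are uniformly bounded Borel functions tending to $0$ weak$^*$ in $L^\infty(\nu)$, then $\int_{[0,t]}f_n(X_s)\,\Lambda(ds)\to0$ in probability for every $t$.
\item[(C2)] For every Borel set $K$ there is a Borel set $F$ with $\nu(K\setminus F)=0$ such that, almost surely, every $t$ with $X_t\in F$ belongs to the closed support of $\one_K(X_s)\,\Lambda(ds)$.
\end{enumerate}
\end{definition}

By (C1) for a constant sequence, $\Lambda$ does not charge the visits of $X$ to a $\nu$-null set. We may therefore insert functions defined $\nu$-a.e.\ into integrals against $\Lambda$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:clock}
A $\nu$-clock exists in each of the following cases.
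\begin{enumerate}[(1)]
\item $d=1$, $\nu$ is arbitrary, and almost no path of $X$ is constant on an interval.
\item $d\ge2$, $X$ is a Brownian motion, and $\nu$ does not charge polar sets.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:stable}
Suppose that $X$ has a $\nu$-clock. For every priority $A$ and every finite horizon $\zeta$ there is a stopping time $\tau$ with values in $[0,\zeta]\cup\{\infty\}$ which is stable up to $\zeta$.
\end{theorem}

The proof consists of three lemmas. The first expresses stability as the vanishing of a family of functionals, the second shows that these are lower semicontinuous, and the third produces stopping times for which they are small.

\subsection{Counting Blocking Pairs}
For feasible $\tau$ and $b\in[0,1]$ define the density $q_b^\tau:\R^d\to[0,1]$ by
\[
q^\tau_b\,\nu=\nu-\P(X_\tau\in\cdot\,,\ \tau<\infty,\ A_\tau\ge b).
\]
It is the fraction of the capacity which is unused or is held by paths of priority less than $b$. A path of priority greater than $b$ which passes such a point forms a blocking pair with it. Accordingly we put
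\[
\Phi^\zeta_b(\tau)=\E\int_{[0,\tau\wedge\zeta)}(A_t-b)^+\,q_b^\tau(X_t)\,\Lambda(dt).
\]
Unlike a cost functional, this expression is quadratic in the law of the stopped path.

\begin{lemma}\label{lem:zero}
A feasible $\tau$ is stable up to $\zeta$ iff $\Phi_b^\zeta(\tau)=0$ for all $b\in\Q\cap[0,1]$.
\end{lemma}

\begin{proof}
Let $\tau$ be stable. By (S2) and (S3), $q_b^\tau=0$ $\nu$-a.e.\ on $\{\psi>b\}$. By (S1), $(A_t-b)^+=0$ if $t<\tau\wedge\zeta$ and $\psi(X_t)\le b$. Hence $\Phi_b^\zeta(\tau)=0$.

Conversely, let $F_b$ be the set which (C2) provides for $K_b=\{q_b^\tau>0\}$, and put
\[
\psi(y)=\inf\{b\in\Q\cap[0,1]:y\in F_b\},\qquad\inf\emptyset=1 .
\]
Outside one null set the following holds for all rational $b$. If $t<\tau\wedge\zeta$ and $A_t>b$, then both inequalities hold in a neighbourhood of $t$. Since $\Phi_b^\zeta(\tau)=0$, the measure $\one_{K_b}(X_s)\Lambda(ds)$ does not charge this neighbourhood, so $X_t\notin F_b$. This proves (S1).

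The measure $\P(X_\tau\in\cdot\,,\tau<\infty,A_\tau<b)$ is at most $q_b^\tau\nu$ and is thus carried by $F_b$. So $A_\tau<b$ implies $\psi(X_\tau)\le b$ almost surely, which is (S2). Finally $\nu-\nu_\tau=q_0^\tau\nu$ is carried by $F_0$, which is (S3).
\end{proof}

\begin{lemma}\label{lem:lsc}
Let $\tau_n\to\tau$, where the $\tau_n$ are feasible and
\begin{equation}\label{eq:tight}
\lim_{T\to\infty}\limsup_n\P(T<\tau_n<\infty)=0 .
\end{equation}
Then $\tau$ is feasible, and $\Phi^\zeta_b(\tau)\le\liminf_n\Phi_b^\zeta(\tau_n)$ for every $b\in[0,1]$ and every horizon $\zeta$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be bounded and continuous. Applying \eqref{eq:port} to $f(X_t)\one_{\{t<\infty\}}$ gives $\nu_\tau(f)\le\nu(f)$, so $\tau$ is feasible.

Pass to a subsequence which realizes the lower limit and along which $q_n:=q_b^{\tau_n}$ converges weak$^*$ in $L^\infty(\nu)$ to some $q:\R^d\to[0,1]$. The process $f(X_t)\one_{\{A_t\ge b,\,t\le T\}}$ has upper semicontinuous paths. Hence \eqref{eq:port} and \eqref{eq:tight} give
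\begin{align*}
\int f(1-q)\,d\nu&=\lim_n\E[f(X_{\tau_n});\tau_n<\infty,A_{\tau_n}\ge b]\\
&\le\E[f(X_\tau);\tau<\infty,A_\tau\ge b]=\int f(1-q_b^\tau)\,d\nu .
\end{align*}
Thus $q_b^\tau\le q$ $\nu$-a.e. For $t\in[0,\infty]$ put
\[
H^n_t=\int_{[0,t\wedge\zeta)}(A_s-b)^+q_n(X_s)\,\Lambda(ds),
\]
and define $H$ in the same way with $q$ in place of $q_n$.

By (C1), along a further subsequence, almost surely $\int_{[0,t]}(q_n-q)(X_s)\Lambda(ds)\to0$ for all rational $t$. Fix such an $\omega$. The indicators of these intervals span a dense subspace of $L^1(\Lambda)$, so $q_n(X)\to q(X)$ weak$^*$ in $L^\infty(\Lambda)$. The functions $s\mapsto(A_s-b)^+\one_{\{s<t\wedge\zeta\}}$, $t\in[0,\infty]$, form a relatively compact subset of $L^1(\Lambda)$, since every sequence of values of $t$ has a monotone subsequence. Consequently $\sup_t|H_t^n-H_t|\to0$. This supremum is at most $\Lambda([0,\infty))$, so its expectation tends to $0$ as well.

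The paths of $H$ are increasing and left-continuous, hence lower semicontinuous. Therefore
\[
\Phi_b^\zeta(\tau)\le\E H_\tau\le\liminf_n\E H_{\tau_n}=\liminf_n\E H^n_{\tau_n}=\liminf_n\Phi_b^\zeta(\tau_n).\qedhere
\]
\end{proof}

\subsection{Soft Barriers}
We now stop at a rate proportional to $e^{nA_t}$, with a factor depending on the position. The factor is chosen equal to the fraction of the capacity which remains unused there.

\begin{lemma}\label{lem:soft}
For every horizon $\zeta$ and every $n\ge1$ there is a feasible stopping time $\tau_n$ with values in $[0,\zeta)\cup\{\infty\}$ such that
\[
\Phi_b^\zeta(\tau_n)\le\frac{1+\E\Lambda([0,\infty))}{n}\qquad\text{for all }b\in[0,1].
\]
\end{lemma}

\begin{proof}
For a Borel function $\theta:\R^d\to[0,1]$ put
\[
M^\theta_t=\int_{[0,t]}\one_{\{s<\zeta\}}\theta(X_s)e^{nA_s}\Lambda(ds),\qquad
\tau^\theta=\inf\{t\ge0:M_t^\theta\ge-\log U\}.
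\]
Then $\P(\tau^\theta>t\mid\G)=e^{-M^\theta_t}$. On $[0,\infty)$ the conditional law of $\tau^\theta$ is therefore $Z^\theta_t\,dM_t^\theta$, where, with $M^\theta_{0-}=0$,
\[
Z_t^\theta=\int_0^1\exp\big(-(1-u)M^\theta_{t-}-uM^\theta_t\big)\,du\ \in\ [e^{-M_t^\theta},1].
\]
Define densities $\ell$ and $w^\theta$ with respect to $\nu$ by
\[
\int f\ell\,d\nu=\E\int f(X_t)\,\Lambda(dt),\qquad
\int fw^\theta\,d\nu=\E\int_{[0,\zeta)}f(X_t)\,e^{nA_t}Z_t^\theta\,\Lambda(dt).
\]
Then $w^\theta\le e^n\ell$ and $\nu_{\tau^\theta}=\theta w^\theta\nu$.

Increasing $\theta$ decreases $Z^\theta$ and hence $w^\theta$. The sequence
\[
\theta_0=0,\qquad\theta_{k+1}=\frac1{1+w^{\theta_k}}
\]
is thus $\nu$-a.e.\ increasing. If $\theta$ is its limit, then $w^{\theta_k}\downarrow w^\theta$ a.e.\ by dominated convergence, and so
\[
\theta w^\theta=1-\theta .
\]
Put $\tau_n=\tau^\theta$. It is feasible, with unused capacity $\theta\nu$. On $\{A_t<b\}$ we have $e^{nA_t}Z^\theta_t\le e^{nb}$, whence
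\[
q_b^{\tau_n}\le\theta\,(1+e^{nb}\ell).
\]
Using $(A_t-b)^+\le n^{-1}e^{n(A_t-b)}$, $e^{-M_t^\theta}\le Z_t^\theta$ and $\theta w^\theta\le1$, we obtain
\begin{align*}
\Phi_b^\zeta(\tau_n)&=\E\int_{[0,\zeta)}e^{-M_t^\theta}(A_t-b)^+q_b^{\tau_n}(X_t)\,\Lambda(dt)
\le\frac{e^{-nb}}n\int q_b^{\tau_n}w^\theta\,d\nu\\
&\le\frac1n\int(e^{-nb}+\ell)\,\theta w^\theta\,d\nu\le\frac{1+\E\Lambda([0,\infty))}n .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $\tau$ be a subsequential limit of the times $\tau_n$ of Lemma \ref{lem:soft}. Condition \eqref{eq:tight} holds because $\P(T<\tau_n<\infty)\le\P(\zeta>T)$. By Lemmas \ref{lem:lsc} and \ref{lem:zero}, $\tau$ is stable up to $\zeta$. Finally, \eqref{eq:port} applied to $\one_{\{\zeta<t<\infty\}}$ gives $\P(\zeta<\tau<\infty)=0$.
\end{proof}

\subsection{Processes Without the Markov Property}
The next result applies, for instance, to fractional Brownian motion with any Hurst index.

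\begin{corollary}\label{cor:nonmarkov}
Let $X$ be a continuous adapted real process which almost surely is not constant on any interval and visits every point of a compact interval $J$. For every probability $\nu$ on $J$ and every priority $A$ there is a finite stopping time $\tau$ with $X_\tau\sim\nu$ which satisfies \eqref{eq:barrier} with $X$ in place of $B$.
\end{corollary}

\begin{proof}
Let $\zeta$ be one plus the first time by which $X$ has visited all of $J$, and take $\tau,\psi$ from Theorem \ref{thm:stable}. If $\nu_\tau\ne\nu$, then by (S3) there is $y\in J$ with $\psi(y)=0$. This point is visited before $\zeta$, so (S1) gives $\tau<\infty$ a.s. Then $\nu_\tau\le\nu$ has mass one, a contradiction. Hence $\nu_\tau=\nu$ and $\tau\le\zeta$.
\end{proof}

\section{SEP via Stable Matching}\label{sec:sep}

\subsection{Existence}
Write $D_K=\inf\{t\ge0:B_t\in K\}$, and let $\P_x$ denote the law of Brownian motion started at $x$.

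\begin{proof}[Proof of Theorem \ref{thm:exist}]
Again let $A$ take values in $(0,1)$.

\emph{Step 1: polar sets.} Choose a polar Borel set $N$ of maximal $\nu$-mass ($N=\emptyset$ if $d=1$). Brownian motion does not visit $N$ at positive times. For every embedding $\sigma$ we thus have $\{B_\sigma\in N\}=\{\sigma=0,B_0\in N\}$ a.s., and in particular $\nu|_N\le\mu$. Let $r=d\nu|_N/d\mu$ and let $\psi_0(y)$ be a $(1-r(y))$-quantile of the law of $A_0$ given $B_0=y$. After adding an independent uniform variable to $\G_0$, we find $\Omega_0\in\G_0$ with
\[
\P(\Omega_0\mid B_0)=r(B_0),\qquad A_0\ge\psi_0(B_0)\text{ on }\Omega_0,\qquad A_0\le\psi_0(B_0)\text{ on }\Omega_0^c .
\]
(This variable and a new $U$ can both be generated from the original $U$.) Put $\tau=0$ on $\Omega_0$ and $\psi=\psi_0$ on $N$. If $\nu(N)=1$ we are done.

Otherwise, under $\P(\,\cdot\mid\Omega_0^c)$ the process $B$ is a Brownian motion with initial law $\mu'=(\mu-\nu|_N)/\nu(N^c)$. Put $\nu'=\nu(\,\cdot\mid N^c)$. Conditioned on $\{B_\sigma\notin N\}$, an embedding $\sigma$ for $(\mu,\nu)$ becomes an embedding for $(\mu',\nu')$ with occupation measure $O_\sigma/\nu(N^c)$. Hence $\mu'\prec\nu'$. A barrier solution for $(\mu',\nu')$ on $\Omega_0^c$, with its threshold used on $N^c$, completes $(\tau,\psi)$ to a barrier solution for $(\mu,\nu)$. We may therefore assume that $\nu$ does not charge polar sets, so that $B$ has a $\nu$-clock.

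\emph{Step 2: an occupation bound.} Let $\zeta_R=\inf\{t\ge0:|B_t|\ge R\}$, and let $\tau_R,\psi_R$ be given by Theorem \ref{thm:stable} for this horizon. We claim that $\rho=\tau_R\wedge\zeta_R$ satisfies $O_\rho\le O_\sigma$ for every embedding $\sigma$. For bounded Borel $f\ge0$ put
\[
K=\{\psi_R=0\}\cup\{|y|\ge R\},\qquad v(x)=\E_x\int_0^{D_K}f(B_t)\,dt .
\]
The function $v$ is bounded, nonnegative and zero on $K$. By the strong Markov property, $\mu(v)\le O_\eta(f)+\E v(B_\eta)$ for every finite stopping time $\eta$, with equality if $\eta\le D_K$. By (S1) we have $\rho\le D_K$. Since $\rho=\tau_R$ on $\{\tau_R<\infty\}$, (S3) gives $\E v(B_\rho)\ge\nu_{\tau_R}(v)=\nu(v)$. Hence
\[
O_\rho(f)=\mu(v)-\E v(B_\rho)\le\mu(v)-\nu(v)\le O_\sigma(f).
\]

\emph{Step 3: removing the horizon.} Let $\tau_R\to\tau$ along a sequence $R\to\infty$. Apply \eqref{eq:port} to $\int_0^{t\wedge\zeta_{R_0}}f(B_s)\,ds$ and then let $R_0\to\infty$. This gives $O_\tau\le O_\sigma$ for every embedding $\sigma$. In particular $O_\tau$ is locally finite.

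We check \eqref{eq:tight}. If $d\le2$, Brownian motion spends infinite time in the unit ball, so $\tau<\infty$ a.s., and $\limsup_R\P(\tau_R\ge T)\le\P(\tau\ge T)\to0$. If $d\ge3$, it follows from transience and the bound
\[
\P(T<\tau_R<\infty)\le\nu(|y|>k)+\P\Big(\inf_{t>T}|B_t|\le k\Big),\qquad k>0 .
\]
By Lemmas \ref{lem:lsc} and \ref{lem:zero}, $\tau$ is feasible and
\[
\Phi_b^{\zeta_{R_0}}(\tau)\le\liminf_R\Phi_b^{\zeta_{R_0}}(\tau_R)\le\liminf_R\Phi_b^{\zeta_R}(\tau_R)=0 .
\]
Letting $R_0\to\infty$ we see that $\tau$ is stable up to $\infty$. Let $\psi$ be its threshold.

\emph{Step 4: all capacity is used.} Put $K=\{\psi=0\}$ and $v(x)=\P_x(D_K=\infty)$. We have $\tau\le D_K$ by (S1), and $\nu_\tau(v)=\nu(v)$ by (S3). The strong Markov property gives
\[
\mu(v)=\P(\tau=\infty)+\nu(v).
\]
On the other hand $\mu(v)\le\E v(B_\sigma)=\nu(v)$ for any embedding $\sigma$. So $\tau$ is finite and $\nu_\tau=\nu$. By Step 3 it is a solution, and (S1), (S2) are \eqref{eq:barrier}.
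\end{proof}

\begin{remark}\label{rem:sharp}
If an embedding $\tau$ is a barrier time for $A_t=t$, then $\mu\prec\nu$. Indeed, unless $\tau=0$ a.s., the set $K=\{\psi\le T\}$ is non-polar for some $T>0$, and $\tau$ is at most the first visit to $K$ after time $T+1$. The probability of visiting $K$ during $[1,2]$ is a positive continuous function of the starting point. It is thus bounded below on each compact set $C$, and the strong Markov property gives $O_\tau(C)<\infty$.
\end{remark}

\begin{remark}
Since $\G_0$ is arbitrary, Theorem \ref{thm:exist} can be applied again to $(A_{\tau+t},B_{\tau+t})_{t\ge0}$. So any chain $\mu\prec\nu_1\prec\dots\prec\nu_n$ is embedded by successive barrier times, for any choice of priorities.
\end{remark}

\subsection{Uniqueness}
From now on priorities are again real-valued.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By \eqref{eq:barrier} we have $\tau\le\tau_\op$, and $\tau\ge\tau_\cl$ on $\{\tau>0\}$. This proves the first assertion. If $\tau'$ is another barrier solution, with threshold $\psi'$, it follows that
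\begin{equation}\label{eq:strict}
\psi(B_\tau)\le A_\tau<\psi'(B_\tau)\quad\text{a.s.\ on }\{0<\tau<\tau'\},
\end{equation}
and the same holds with the two solutions exchanged.

(1) The measure $\P(B_0\in\cdot\,,\tau=0)$ is dominated by $\mu$ and by $\nu$, so $\tau>0$ a.s., and likewise $\tau'>0$. Apply Lemma \ref{lem:loynes} with $K=\{\psi<\psi'\}$.

(2) By assumption $\P(\tau=0\mid A,B)=p(A_0,B_0)$ for a Borel function $p$. Replace $\tau$ by the time which is $0$ if $U\le p(A_0,B_0)$ and $\tau_\cl$ otherwise. This does not change the law of $(A,B,\tau)$, so we still have a barrier solution with threshold $\psi$, and now $\{\tau=0\}=\{U\le p(A_0,B_0)\}$ a.s. Do the same for $\tau'$, with the same $U$. Put $\bar p(y)=p(\psi(y),y)$ if $\psi(y)$ is finite and $\bar p(y)=0$ otherwise, define $\bar p'$ likewise, and let
\[
K=\{\psi<\psi'\}\cup\{\psi=\psi',\ \bar p\ge\bar p'\}.
\]
On $\{0=\tau<\tau'\}$ we have $\psi(B_0)\le A_0\le\psi'(B_0)$ and $p(A_0,B_0)>p'(A_0,B_0)$. So at the point $B_0$ either $\psi<\psi'$, or $\psi=\psi'$ and $\bar p>\bar p'$. Together with \eqref{eq:strict} this gives $B_\tau\in K$ on $\{\tau<\tau'\}$. Exchanging the solutions gives $B_{\tau'}\notin K$ on $\{\tau'<\tau\}$, and Lemma \ref{lem:loynes} applies.
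\end{proof}

The last criterion below says that the priority can be raised by changing the past of the path while keeping its present position.

\begin{proposition}\label{prop:ties}
A priority $A$ has no ties in each of the following cases.
\begin{enumerate}[(1)]
\item For every $r>0$ there is an atomless real random variable $V$ which is independent of $(A_t-V,B_t)_{t\ge r}$.
\item $A_t=t$ or $A_t=-t$.
\item $d=1$ and $A$ is strictly increasing.
\item $A_t=\alpha(B,t)$ for a Borel function $\alpha$, and there is a countable set $\mathcal H$ of smooth compactly supported functions $h:[0,\infty)\to\R^d$, with $h(0)=0$ unless $\mu$ is absolutely continuous, with the following property. Almost surely, for every $t>0$ there are $h\in\mathcal H$ and $\eps\in(0,t)$ such that, whenever $|s-t|<\eps$, we have $h(s)=0$ and $u\mapsto\alpha(B+uh,s)$ is strictly increasing on $(-\eps,\eps)$.
\end{enumerate}
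\end{proposition}

\begin{proof}
Fix $\psi$. For continuous processes $A',X$ and $r\ge0$ put
\[
T_\cl(v)=\inf\{t>r:A'_t+v\ge\psi(X_t)\},
\]
and define $T_\op(v)$ with a strict inequality. For $v'<v$ we have $T_\cl(v)\le T_\op(v)\le T_\cl(v')$. Hence $T_\cl(v)=T_\op(v)$ a.s.\ at every continuity point of the monotone function $v\mapsto\E e^{-T_\cl(v)}$, that is, for all but countably many $v$.

(1) Take $A'=A-V$ and $X=B$, and condition on $V$. The first visits after time $r$ to the closed and to the open barrier agree a.s. Now let $r\downarrow0$.

(2) Take $A'_t=\pm t$, $r=0$, $v=\pm s$, and for $X$ a Brownian motion with standard Gaussian initial law. For $s>0$ the law of $B_s$ is absolutely continuous. By the Markov property the first visits after time $s$ agree a.s.\ for all but countably many $s$. Let $s\downarrow0$ through such values.

(3) If $\P(\tau_\cl<\tau_\op)>0$, the optional section theorem gives a stopping time $\rho$, finite with positive probability, with $0<\rho<\tau_\op$ and $A_\rho\ge\psi(B_\rho)$ on $\{\rho<\infty\}$. Brownian motion returns to $B_\rho$ immediately after $\rho$, and $A$ is then strictly larger. So $\tau_\op\le\rho$, a contradiction.

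(4) Fix $h\in\mathcal H$, a rational $\eps>0$ and an open interval $I$ with rational endpoints on which $h=0$. Let $\mathcal N$ be the set of paths $\omega$ with the following properties:
\begin{itemize}
\item for all $s\in I$ the map $u\mapsto\alpha(\omega+uh,s)$ is strictly increasing on $(-\eps,\eps)$;
\item $\alpha(\omega,s)\le\psi(\omega_s)$ for all $s\in I$, with equality for some $s\in I$.
\end{itemize}
This set lies in the $\sigma$-field generated by the analytic sets, so it is universally measurable. If $\omega\in\mathcal N$, $0<u<\eps$ and $s$ is a time of equality, then
\[
\alpha(\omega+uh,s)>\psi(\omega_s)=\psi\big((\omega+uh)_s\big),
\]
so $\omega+uh\notin\mathcal N$. Thus each line with direction $h$ meets $\mathcal N$ in a countable set.

Let $\mathbb W$ be Wiener measure with standard Gaussian initial law if $\mu$ is absolutely continuous, and with initial law $\mu$ otherwise. By Fubini's theorem $\mathbb W(\mathcal N-uh)=0$ for a.e.\ $u$. By the Cameron--Martin theorem $\mathbb W(\mathcal N)=0$, and so $\P(B\in\mathcal N)=0$. On $\{\tau_\cl<\tau_\op\}$ there is $t\in(0,\tau_\op)$ with $A_t=\psi(B_t)$. Then $B$ a.s.\ belongs to one of the countably many sets $\mathcal N$.
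\end{proof}

Part (1) does not use that $B$ is a Brownian motion, so it applies to Corollary \ref{cor:nonmarkov} as well.

\begin{example}
Let $\mathcal H=-\mathcal H$ contain, for every rational $r>0$, a countable subset of $C_c^\infty((0,r);\R^d)$ which is dense for the supremum norm. For $h$ supported in $(0,t)$, the derivatives in direction $h$ of the priorities $\int_0^t\sin(B_s^1)\,ds$, $\int_0^t|B_t-B_s|^2ds$ and $B^1_{t/2}$ are
\[
\int_0^t\cos(B^1_s)h^1(s)\,ds,\qquad-2\int_0^t(B_t-B_s)\cdot h(s)\,ds,\qquad h^1(t/2).
\]
They are continuous in the path and in $t$, and each is positive for some such $h\in\mathcal H$. So (4) applies. If $d\ge2$ and $\mu$ is absolutely continuous, (4) also applies to $A_t=\pm|B_t-B_0|$. Here one uses that $B_t\ne B_0$ for $t>0$, and takes $h$ supported near $0$ with $h(0)=\pm e_i$.
\end{example}

\begin{example}
Let $\delta_0\prec\nu$ with $\nu(\{0\})=0$, and let $A=W$ be an independent real Brownian motion. Proposition \ref{prop:ties}(1) applies with $V=W_r$. Hence there is a Borel function $\psi$ such that the exit time of the $(d+1)$-dimensional Brownian motion $(B,W)$ from the subgraph $\{w<\psi(y)\}$, taken over $t>0$, is a solution of SEP.

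Gross \cite[Question 10]{Gr} asked whether every embeddable law on $\R^d$ is obtained in this way from a domain in some $\R^{d+m}$. The answer is thus positive with $m=1$ if $\nu(\{0\})=0$ and Borel sets are admitted. Open sets do not suffice when $d\ge3$. To see this, let $F$ consist of the unit sphere and a sequence of closed balls which avoid $0$, converge to $0$, and have hitting probabilities with sum less than one. Then $D_F>0$ a.s.\ by Blumenthal's law. Let $\nu$ be the law of $B_{D_F}$. Every embedding of $\nu$ is at least $D_F$ and has the same occupation measure, so it equals $D_F$. But with positive probability a Brownian motion in $\R^{d+m}$ reaches $F\times\R^m$ before it leaves a given neighbourhood of the origin.
\end{example}

\section{Stable Martingale Couplings}\label{sec:mot}

\subsection{Existence and Uniqueness}
For a martingale coupling $\pi$ with disintegration $(\pi_x)_x$, let $l(x)$ and $r(x)$ be the infimum and the supremum of the support of $\pi_x$, and put $I_x=(l(x),r(x))$.

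\begin{lemma}\label{lem:threshold}
A martingale coupling $\pi$ is $a$-stable iff there is a Borel function $\psi:\R\to[-\infty,\infty]$ such that for $\mu$-a.e.\ $x$
\begin{equation}\label{eq:threshold}
a(x,\cdot)\le\psi\ \text{ on }I_x,\qquad a(x,\cdot)\ge\psi\ \ \pi_x\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{eq:threshold} holds for all $x$ in a Borel set $S$ of full measure. The set of all $(x,y)$ with $x\in S$, $l(x)\le y\le r(x)$ and $a(x,y)\ge\psi(y)$ is then $a$-stable and carries $\pi$.

Conversely, let $\Xi$ be an $a$-stable Borel set carrying $\pi$. The function $\psi_0(y)=\inf\{a(x',y):(x',y)\in\Xi\}$ is universally measurable. Choose a Borel function $\psi\ge\psi_0$ which equals $\psi_0$ $\nu$-a.e. The second inequality in \eqref{eq:threshold} is then clear. If the section $\Xi_x$ carries $\pi_x$, it has points on both sides of every $y\in I_x$, and so $a(x,y)\le\psi_0(y)$.
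\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mot}]
(1) Apply Theorem \ref{thm:exist} to $A_t=a(B_0,B_t)$. The stopped process is uniformly integrable, so the law $\pi$ of $(B_0,B_\tau)$ is a martingale coupling. Given $B_0=x$, each $y\in I_x$ is visited strictly before $\tau$ with positive probability: this happens on $\{B_\tau>y\}$ if $y\ge x$, and on $\{B_\tau<y\}$ if $y\le x$. So \eqref{eq:barrier} implies \eqref{eq:threshold}.

(2) Let $\pi$ be $a$-stable, and take $\psi$ and $S$ as above. We claim that for $\mu$-a.e.\ $x$
\begin{equation}\label{eq:inside}
a(x,y)<\psi(y)\quad\text{for all }y\in I_x\setminus\{x\}.
\end{equation}
If $x\in S$ and equality holds at such a point $y$, choose an open rectangle $J\times J'\ni(x,y)$ with rational corners and $J'\subseteq I_x$ on which $a$ is strictly monotone in the first variable, say increasing. Two points $x<x'$ cannot lead to the same rectangle. Otherwise the point $y$ belonging to $x$ would lie in $I_{x'}$ and satisfy $a(x',y)>a(x,y)=\psi(y)$. So there are only countably many exceptional $x$, and \eqref{eq:inside} follows.

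By \eqref{eq:threshold} and \eqref{eq:inside}, $\pi_x$ is carried by $\{l(x),x,r(x)\}$. Since its mean is $x$, both endpoints are finite. Put $p(x)=\pi_x(\{x\})$. Let $\tau=0$ if $U\le p(B_0)$, and let $\tau$ be the exit time from $I_{B_0}$ otherwise. Then $(B_0,B_\tau)\sim\pi$. The stopped process is bounded given $B_0$ and $B_\tau$ is integrable, so it is a closed martingale and $\tau$ is a solution.

Let $\pi'$ be another $a$-stable coupling, with corresponding $\psi',p',I'_x,\tau'$, and put
\[
K=\{\psi<\psi'\}\cup\{\psi=\psi',\ p\ge p'\}.
\]
Write $x=B_0$ and $y=B_\tau$. If $0<\tau<\tau'$, then $y\in I_x'\setminus\{x\}$, so $\psi(y)\le a(x,y)<\psi'(y)$. If $0=\tau<\tau'$, then $y=x\in I'_x$, so $\psi(y)\le a(x,x)\le\psi'(y)$, and also $p(y)>p'(y)$. In both cases $B_\tau\in K$. The same argument gives $B_{\tau'}\notin K$ on $\{\tau'<\tau\}$. By Lemma \ref{lem:loynes}, $\pi=\pi'$.
\end{proof}

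\subsection{Priorities Which Come From a Cost}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Assume (2). By \cite{BJ} there is exactly one left monotone martingale coupling of given marginals, and for finitely supported marginals it is the unique minimizer for $c(x,y)=(y-x)^3$. By reflection the same holds for the right monotone coupling and $-c$. This gives (1).

Assume (1). Fix $x\ne x'$ and put $e=c(x,\cdot)-c(x',\cdot)$. Let $y\in\R$, take
\[
l<\min(x,x',y),\qquad r>\max(x,x',y),
\]
and write $y=\lambda l+(1-\lambda)r$. Let $\pi$ have first marginal $\frac12(\delta_x+\delta_{x'})$. From $x$ run Brownian motion until it is in $\{l,y,r\}$, and from $x'$ run it until it is in $\{l,r\}$. By inspection of the support, $\pi$ is $a$-stable iff $a(x',y)\le a(x,y)$.

Every martingale coupling with the same marginals has the form
\[
\pi+s\,(\delta_x-\delta_{x'})\otimes\big(\lambda\delta_l+(1-\lambda)\delta_r-\delta_y\big),\qquad s\ge0,
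\]
and all small $s>0$ occur. So $\pi$ is optimal iff $\Delta:=\lambda e(l)+(1-\lambda)e(r)-e(y)\ge0$. Exchanging $x$ and $x'$ as well, we conclude that
\[
a(x,y)=a(x',y)\iff\Delta=0,
\]
for every admissible choice of $l$ and $r$.

Suppose that $a(x,m)=a(x',m)$ for some $m$, and let $J$ be the convex hull of $x,x',m$. The points of the graph of $e$ above $l,m,r$ are collinear for all $l<\min J$ and $r>\max J$. Hence $e$ agrees with a single affine function outside $J$. For $y>\max J$ and $l<\min J$ this gives $\Delta=0$. So $a(x,\cdot)=a(x',\cdot)$ on a half-line, which was excluded. The continuous function $a(x,y)-a(x',y)$ therefore has no zero on the connected set $\{x<x'\}\times\R$, and (2) follows.
\end{proof}

\begin{remark}
Any map $T(x,y)=(s(x),t(y))$ with homeomorphisms $s,t$ of $\R$ sends $a$-stable sets to $(a\circ T^{-1})$-stable sets. For the monotonicity preserving transformations of \cite[Theorem 1.1]{HS}, the map $t$ has to be fractional linear. That rigidity is thus a feature of cost functions, and it disappears for barriers.
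\end{remark}

\begin{remark}\label{rem:sg}
Let $\alpha$ and $\gamma$ be continuous functions of stopped paths, with $\gamma$ bounded. For paths $f,g$ with the same endpoint, let $f_u,g_u$ be their extensions by a common Brownian path of length $u$, and put $Y_u=\gamma(f_u)-\gamma(g_u)$. In \cite{BCH} the pair $(f,g)$ is called a stop-go pair if $\E Y_\sigma>Y_0$ whenever $0<\E\sigma<\infty$. The monotonicity principle gives an $\alpha$-barrier once every pair with $\alpha(f)>\alpha(g)$ is known to be a stop-go pair.

Assume this, and let $(f,g)$ be a limit both of pairs with $\alpha(f)>\alpha(g)$ and of pairs with $\alpha(f)<\alpha(g)$. Then $\E Y_\sigma=Y_0$ for all bounded $\sigma$, so $Y$ is a martingale. Almost surely neither $(f_u,g_u)$ nor $(g_u,f_u)$ is then a stop-go pair, and hence $\alpha(f_u)=\alpha(g_u)$. So the method requires that such paths, once tied, stay tied under a common continuation. This fails for $|B_t-B_0|$ and for $B^1_{t/2}$.
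\end{remark}

\section{Towards a Theorem Without a Clock}\label{sec:open}

The definition of stability does not mention a clock. We used the clock to pass to the limit in a product of two weakly convergent factors in Lemma \ref{lem:lsc}, and to go from almost all times to all times in Lemma \ref{lem:zero}. On the line this is almost no restriction, and for Brownian motion the polar part of the target could be treated directly. We do not know the answer for general processes in higher dimension.

\begin{question*}
Does Theorem \ref{thm:stable} hold for every continuous adapted process $X$ in $\R^d$, $d\ge2$, and every $\nu$?
\end{question*}

\appendix

\section{Proof of Lemma \ref{lem:clock}}

\begin{proof}
(1) Let $(r_k)_{k\ge1}$ enumerate the nonnegative rationals. Put $T_k(y)=\inf\{t\ge r_k:X_t=y\}$ and
\[
\Lambda=\sum_k2^{-k}\int\one_{\{T_k(y)<\infty\}}\,\delta_{T_k(y)}\,\nu(dy).
\]
Then
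\[
\int_{[0,t]}f(X_s)\,\Lambda(ds)=\sum_{k:\,r_k\le t}2^{-k}\int_{X([r_k,t])}f\,d\nu .
\]
So $\Lambda$ is adapted, has mass at most one, and satisfies (C1) path by path.

Given $K$, let $F^c$ be the union of all non-degenerate compact intervals $J$ with $\nu(K\cap J)=0$. Countably many of these intervals cover the union of their interiors, and the remaining points of $F^c$ are endpoints of components of that open set. Hence $F^c$ is a countable union of such intervals, and $\nu(K\setminus F)=0$. If $X_t\in F$ and $r_k\le t<t'$, then $J=X([r_k,t'])$ is non-degenerate and contains $X_t$. So $\one_K(X_s)\Lambda(ds)$ gives mass at least $2^{-k}\nu(K\cap J)>0$ to $[r_k,t']$. This proves (C2).

(2) Let $G\eta(x)=\int g(x,y)\,\eta(dy)$, where $g$ is the $1$-resolvent density of Brownian motion. We use the following classical facts for finite measures $\eta$; see \cite[Chapters V and VI]{BG}.
\begin{enumerate}[(a)]
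\item The function $G\eta$ is lower semicontinuous, the set $\{G\eta=\infty\}$ is polar, and $G\eta$ is bounded by its supremum over the support of $\eta$.
\item If $G\eta$ is bounded, there is a continuous additive functional $C$ with $\E_x\int_0^\infty e^{-t}f(B_t)\,dC_t=G(f\eta)(x)$ for all $x$ and all bounded Borel $f$.
\item Let $C$ be a continuous additive functional, $S=\inf\{t:C_t>0\}$ and $F=\{x:\E_xe^{-S}=1\}$. Then $F$ is Borel, and under every $\P_x$ we have $S=D_F$ and $\int\one_{F^c}(B_t)\,dC_t=0$ a.s.
\end{enumerate}
Let $\nu_k$ be the restriction of $\nu$ to the closed set $\{G\nu\le k\}$ and put $m=\sum_{k\ge1}2^{-k}k^{-1}\nu_k$. By (a), $m\le\nu$ is equivalent to $\nu$ and $Gm\le1$. Let $C$ correspond to $m$ as in (b), and put $\Lambda(dt)=e^{-t}dC_t$. Its expected mass is at most one.

Let $|f_n|\le1$ and $f_n\to0$ weak$^*$ in $L^\infty(\nu)$. Since $g(x,\cdot)\,dm/d\nu\in L^1(\nu)$, the functions $u_n=G(f_nm)$ tend to $0$ pointwise, and $|u_n|\le1$. For $Y_n=\int_0^\infty f_n(B_t)\,\Lambda(dt)$ the Markov property gives
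\[
\E_xY_n^2=2\,\E_x\int_0^\infty e^{-2t}f_n(B_t)\,u_n(B_t)\,dC_t\le2\,G(|u_n|m)(x).
\]
The right-hand side is at most $2$ and tends to $0$ for every $x$ by dominated convergence. The integral over $[0,t]$ equals $Y_n$ minus $e^{-t}$ times the same functional of the path shifted by $t$. This proves (C1).

Given $K$, apply (c) to $C^K=\int_0^\cdot\one_K(B_s)\,dC_s$, and let $F$ be the resulting set. Then $G(\one_{K\setminus F}m)=0$, so $\nu(K\setminus F)=0$. By the Markov property, almost surely for all rational $r\ge0$ the time $\inf\{t\ge r:B_t\in F\}$ equals $\inf\{t\ge r:C^K_t>C^K_r\}$. If $t$ is outside the support of $dC^K$, then $C^K$ is constant on some $[r,t']$ with $r$ rational and $r\le t<t'$. Hence $B_t\notin F$, which proves (C2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY} J. Az\'ema and M. Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, Springer, 1979.

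\bibitem{AL} E. M. Azevedo and J. D. Leshno. A supply and demand framework for two-sided matching markets. \emph{J. Polit. Econ.} 124, 2016.

\bibitem{BC} J. R. Baxter and R. V. Chacon. Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40, 1977.

\bibitem{BCH} M. Beiglb\"ock, A. M. G. Cox and M. Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.} 208, 2017.

\bibitem{BHT} M. Beiglb\"ock, P. Henry-Labord\`ere and N. Touzi. Monotone martingale transport plans and Skorokhod embedding. \emph{Stochastic Process. Appl.} 127, 2017.

\bibitem{BJ} M. Beiglb\"ock and N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.

\bibitem{BJ2} M. Beiglb\"ock and N. Juillet. Shadow couplings. \emph{Trans. Amer. Math. Soc.} 374, 2021.

\bibitem{BNS} M. Beiglb\"ock, M. Nutz and F. Stebegg. Fine properties of the optimal Skorokhod embedding problem. \emph{J. Eur. Math. Soc.} 24, 2022.

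\bibitem{BL} J. Bertoin and Y. Le Jan. Representation of measures by balayage from a regular recurrent point. \emph{Ann. Probab.} 20, 1992.

\bibitem{BG} R. M. Blumenthal and R. K. Getoor. \emph{Markov Processes and Potential Theory}. Academic Press, 1968.

\bibitem{BM} M. Boudabra and G. Markowsky. A new solution to the conformal Skorokhod embedding problem and applications to the Dirichlet eigenvalue problem. \emph{J. Math. Anal. Appl.} 491, 2020.

\bibitem{BH} M. Br\"uckerhoff and M. Huesmann. Shadows and barriers. arXiv:2103.03620.

\bibitem{CS} E. Choo and A. Siow. Who marries whom and why. \emph{J. Polit. Econ.} 114, 2006.

\bibitem{CH} A. M. G. Cox and D. G. Hobson. A unifying class of Skorokhod embeddings: connecting the Az\'ema--Yor and Vallois embeddings. \emph{Bernoulli} 13, 2007.

\bibitem{CP} A. M. G. Cox and G. Peskir. Embedding laws in diffusions by functions of time. \emph{Ann. Probab.} 43, 2015.

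\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69, 1962.

\bibitem{GOZ} P. Gassiat, H. Oberhauser and C. Z. Zou. A free boundary characterisation of the Root barrier for Markov processes. arXiv:1905.13174.

\bibitem{GKP} N. Ghoussoub, Y.-H. Kim and A. Z. Palmer. Optimal stopping of stochastic transport minimizing submartingale costs. arXiv:2003.06465.

\bibitem{GK} M. Greinecker and C. Kah. Pairwise stable matching in large economies. \emph{Econometrica} 89, 2021.

\bibitem{Gr} R. Gross. A conformal Skorokhod embedding. arXiv:1905.00852.

\bibitem{HK} D. Hobson and M. Klimmek. Robust price bounds for the forward starting straddle. \emph{Finance Stoch.} 19, 2015.

\bibitem{HN} D. Hobson and A. Neuberger. Robust bounds for forward start options. \emph{Math. Finance} 22, 2012.

\bibitem{HHP} C. Hoffman, A. E. Holroyd and Y. Peres. A stable marriage of Poisson and Lebesgue. \emph{Ann. Probab.} 34, 2006.

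\bibitem{HS} M. Huesmann and F. Stebegg. Monotonicity preserving transformations of MOT and SEP. \emph{Stochastic Process. Appl.} 128, 2018. arXiv:1609.04084.

\bibitem{LMT} G. Last, P. M\"orters and H. Thorisson. Unbiased shifts of Brownian motion. \emph{Ann. Probab.} 42, 2014.

\bibitem{Lo} R. M. Loynes. Stopping times on Brownian motion: some properties of Root's construction. \emph{Z. Wahrsch. Verw. Gebiete} 16, 1970.

\bibitem{Me} P.-A. Meyer. Convergence faible et compacit\'e des temps d'arr\^et d'apr\`es Baxter et Chacon. In \emph{S\'eminaire de Probabilit\'es XII}, Springer, 1978.

\bibitem{Ob} J. Ob\l\'oj. The Skorokhod embedding problem and its offspring. \emph{Probab. Surv.} 1, 2004.

\bibitem{Root} D. H. Root. The existence of certain stopping times on Brownian motion. \emph{Ann. Math. Statist.} 40, 1969.

\bibitem{Rost} H. Rost. The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1971.

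\bibitem{Val} P. Vallois. Le probl\`eme de Skorokhod sur $\R$: une approche avec le temps local. In \emph{S\'eminaire de Probabilit\'es XVII}, Springer, 1983.

\end{thebibliography}

\end{document}
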